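\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\ESF}{\mathrm{ESF}}
\newcommand{\AESF}{\mathrm{AESF}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Asymptotic expected sensitivity function of Tukey's median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the asymptotic expected sensitivity function of Tukey's median at elliptical distributions in every dimension $d\geq2$. It is not the influence function, but exceeds it by a factor $\lambda_d\sim\sqrt{2d/\pi}$ that depends only on the dimension. The larger function gives the mean effect of up to $n^{1/2-c}$ outliers, and at regular unimodal spherical models its supremum is the smallest possible among root-$n$ translation equivariant estimators.
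\end{abstract}

\section{Introduction}
The effect of an outlier on an estimator can be measured in two ways \cite{Hampel86}. One may contaminate the population $F$ and differentiate, which gives the influence function
\[
\IF(x,T,F)=\lim_{\epsilon\downarrow0}\frac{T[(1-\epsilon)F+\epsilon\Delta_x]-T(F)}{\epsilon},
\]
where $\Delta_x$ is the unit mass at $x$. Or one may add $x$ to an i.i.d.\ sample from $F$ and record the change in the estimate. The rescaled change can stay random in the limit, as Croux (1998) found for the univariate median \cite{croux}. Zhang (2024) therefore averaged it \cite{zhang}, and defined the expected sensitivity function and its asymptotic version by
\begin{align*}
\ESF(x,T,F,n)&=(n+1)\,\E\left[T_{n+1}(X_1,\dots,X_n,x)-T_n(X_1,\dots,X_n)\right],\\
\AESF(x,T,F)&=\lim_{n\to\infty}\ESF(x,T,F,n).
\end{align*}
Wherever both are computed in \cite{zhang}, the $\AESF$ equals the $\IF$, except at one endpoint of a uniform distribution. That paper also suggests basing gross-error sensitivity on the $\AESF$. We ask whether this would change anything. Is there a standard robust estimator to which the two functions assign different sensitivities, and if so, which of them describes what outliers do to a sample?

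We answer these questions for Tukey's halfspace median \cite{tukey,DG}. Chen and Tyler (2002) derived its influence function and maximum bias \cite{CT}. At the standard normal distribution, the $\IF$ has length $\sqrt{\pi/2}$ in every dimension. We prove that at elliptical distributions
\[
\AESF(x,T,F)=\lambda_d\,\IF(x,T,F)\quad\text{for every }x,\qquad
\lambda_d=\frac{d\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.
\]
The factor is $4/\pi$ in the plane and $3/2$ in space, and it is unbounded in $d$. We also prove that the mean effects of up to $n^{1/2-c}$ outliers add up according to the $\AESF$.

The existing asymptotic theory does not reach these results. The limit law of Tukey's median is that of a max-min point of a Gaussian process \cite{nolan,BH,masse}, so there is no linear expansion to work from, and an error of order $o_P(n^{-1/2})$ hides an effect of order $1/n$. The closest finite-sample results we know are those of Minsker and Shen (2024) for normal data \cite{MS}. They bound the displacement caused by one outlier by $o_P(n^{-1/2})$, and by $O_P(n^{-3/4}\log^{3/2}n)$ when $d=2$. From below, Iverson et al.\ (2026) show that any rate-optimal estimator of a normal mean can be moved by order $\sqrt d/n$ in root mean square by changing one observation \cite{IKMS}. Neither result identifies the mean displacement.

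Section 2 recalls two multivariate medians and gives a lower bound for the $\AESF$. Section 3 contains the main results, and Section 4 discusses them. The proofs are in the Appendix.

\section{Sensitivity of multivariate medians}
In this section, we fix the model, review two influence functions, and determine how small the $\AESF$ of a location estimator can be.

\subsection{Definition and elementary examples}
Let $d\geq2$, and let $\sigma$ be the uniform probability measure on the unit sphere $\Sp\subset\mathbb R^d$. Throughout, $F$ is the law of $X=RU$, where $U\sim\sigma$ is independent of $R>0$, and
\begin{equation}\label{A}
\E R^{-3/2}<\infty,\qquad \E R^{\beta}<\infty\ \text{ for some }\beta>0.
\end{equation}
The first condition holds for every bounded density, and the second makes the expectations below finite for large $n$. The normal, all $t$ distributions, and the uniform distributions on a ball or a sphere satisfy both.

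Let $G$ be the c.d.f.\ of one coordinate of $X$. A coordinate $U^{(1)}$ of $U$ has density $a_d(1-t^2)^{(d-3)/2}$, where $a_d=\Gamma(d/2)/[\sqrt\pi\,\Gamma((d-1)/2)]$. Put $g=a_d\,\E R^{-1}$. Conditioning on $R$ shows that
\begin{equation}\label{G}
|G(t)-\tfrac12-gt|\leq C|t|^{3/2},\qquad\text{and $G$ has a density bounded away from zero near $0$.}
\end{equation}
Since $\E|U^{(1)}|=2a_d/(d-1)$, we also have
\begin{equation}\label{gamma}
\lambda_d=d\,\E|U^{(1)}|,\qquad \gamma:=\frac{\lambda_d}{2g}=\frac{d}{(d-1)\,\E R^{-1}}.
\end{equation}
We take $x/|x|=0$ at $x=0$.

\subsubsection*{Example 1: Spatial median}
The spatial median solves $\E[(X-\theta)/|X-\theta|]=0$. The Jacobian of this equation at $\theta=0$ is $-\E[R^{-1}(I-UU^{\top})]=-I/\gamma$, which gives the familiar influence function $\gamma x/|x|$ \cite{brown}.

\subsubsection*{Example 2: Tukey's median}
The depth of $\theta$ is the infimum of the probabilities of the closed halfspaces containing $\theta$. The deepest points form a compact convex set. Tukey's median $T$ is its centroid, taken within its affine hull, and $T_n$ is the plug-in estimator.

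We recall the calculation of the $\IF$, which is due to \cite{CT}. Consider $(1-\epsilon)F+\epsilon\Delta_x$ with $x\neq0$ and $\epsilon$ small. The origin has depth $(1-\epsilon)/2$. The point $x$ has smaller depth, and so does every point off the segment $[0,x]$, because a hyperplane separates it from the segment. For $0<t<|x|$, the depth of $tx/|x|$ is
\[
\min\left\{(1-\epsilon)/2,\ (1-\epsilon)[1-G(t)]+\epsilon\right\}.
\]
The deepest set is thus the segment $0\leq t\leq G^{-1}[1/2+\epsilon/(1-\epsilon)]$. Taking its midpoint,
\[
\IF(x,T,F)=\frac1{2g}\,\frac{x}{|x|}.
\]
Judged by the $\IF$, Tukey's median is $\lambda_d$ times less sensitive than the spatial median.

\subsection{A lower bound for the \textit{AESF}}
The advantage just found is surprising, because at regular unimodal models $\gamma$ is the classical minimum of the gross-error sensitivity over asymptotically linear location estimators \cite{Hampel86,rieder}. Tukey's median escapes that bound by not being asymptotically linear. The classical argument, applied to the $\ESF$, needs no linearity.

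\begin{Thm}\label{lower}
Suppose $F$ has a density $f$ that is nonincreasing in $|x|$ and has finite Fisher information, i.e., $\sqrt f\in W^{1,2}(\mathbb R^d)$. Let $\hat\theta_n$ be translation equivariant and symmetric in the observations, with $\E|\hat\theta_n|^2=O(1/n)$. If its $\AESF$ exists at every $x$, then
\[
\sup_x|\AESF(x,\hat\theta,F)|\geq\gamma .
\]
\end{Thm}

Hence the $\AESF$ of Tukey's median cannot equal its $\IF$. The theorem does not tell us whether the $\AESF$ exists, what it is, or whether it is bounded.

\section{Application to Tukey's median}
In this section, we derive the mean effect of one outlier, and then of many. Detailed proofs are given in the Appendix.

\subsection{One outlier}
\begin{Thm}\label{one}
Assume \eqref{A}. For every $\alpha>0$ there are $C$ and $n_0$ such that, for all $n\geq n_0$ and $x\neq0$,
\[
\left|\ESF(x,T,F,n)-\gamma\frac{x}{|x|}\right|\leq Cn^{\alpha}\left(\frac1{n^{1/4}}+\frac1{\sqrt n\,|x|}\right).
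\]
Consequently, for every $x\in\mathbb R^d$,
\[
\AESF(x,T,F)=\gamma\frac{x}{|x|}=\lambda_d\,\IF(x,T,F).
\]
\end{Thm}

The convergence is uniform outside any neighborhood of the center, including at points outside the support of $F$. Since $T$ is affine equivariant, the identity $\AESF=\lambda_d\,\IF$ extends to the elliptical law of $\mu+AX$ for any nonsingular matrix $A$. Comparing with Example 1 and Theorem \ref{lower}, we obtain the following.

\begin{Cor}
The $\AESF$ of Tukey's median at $F$ is the influence function of the spatial median. Under the conditions of Theorem \ref{lower}, Tukey's median minimizes $\sup_x|\AESF|$ among the estimators considered there.
\end{Cor}

As a special case, for the standard normal distribution we have these lengths at any $x\neq0$:
\begin{center}
\begin{tabular}{lcccccc}
\hline
$d$&2&3&5&6&10&$d\to\infty$\\ \hline
$|\IF|$&1.253&1.253&1.253&1.253&1.253&1.253\\
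$|\AESF|$&1.596&1.880&2.350&2.553&3.242&$\sim\sqrt d$\\ \hline
\end{tabular}
\end{center}

The main step of the proof is to show that the $\ESF$ hardly depends on $|x|$. Sliding $x$ along its ray changes the median only if $x$ crosses a hyperplane that realizes the depth of a central point. The normals of these hyperplanes form only a few small clusters, so a crossing has probability at most $n^{-1/2+o(1)}$. The clusters are also unlikely to be in degenerate position, so a crossing moves the median by at most $n^{-1+o(1)}$ on average.

\subsection{Several outliers}
One might expect the factor $\lambda_d$ to be peculiar to a single observation, and the $\IF$ to take over once the number of outliers tends to infinity. This is not the case.

\begin{Thm}\label{many}
Assume \eqref{A}. For every $\alpha>0$ there are $C$ and $n_0$ such that, for all $n\geq n_0$, $1\leq m\leq\sqrt n$ and nonrandom $x_1,\dots,x_m\neq0$,
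\begin{multline*}
\bigg|(n+m)\,\E\left[T_{n+m}(X_1,\dots,X_n,x_1,\dots,x_m)-T_n(X_1,\dots,X_n)\right]-\sum_{j=1}^m\AESF(x_j,T,F)\bigg|\\
\leq Cn^{\alpha}\sum_{j=1}^m\left[\left(\frac m{\sqrt n}\right)^{1/d}+\frac1{\sqrt n\,|x_j|}\right].
\end{multline*}
\end{Thm}

The error is $o(m)$ when $m\leq n^{1/2-c}$ for some $c>0$ and the $x_j$ stay away from the center. The outliers may coincide, as in the definition of the $\IF$. The following corollary shows that the exponent $1/2$ cannot be increased in general.

\begin{Cor}\label{sharp}
Fix $x\neq0$, and let $b_{n,m}$ be the length of the mean displacement of Tukey's median when $m\geq1$ copies of $x$ are added to the sample. Then
\begin{align*}
\frac nm\,b_{n,m}&\to\lambda_d\,|\IF(x,T,F)|&&\text{if } m\leq n^{1/2-c}\text{ for some }c>0,\\
\limsup\frac nm\,b_{n,m}&\leq2\,|\IF(x,T,F)|&&\text{if } m/\sqrt n\to\infty\text{ and }m/n\to0.
\end{align*}
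\end{Cor}

The sequence $\lambda_d$ is increasing and $\lambda_6=32/(5\pi)>2$. For $d\geq6$, each member of a small group of outliers therefore has a strictly larger mean effect than each member of a large group. The maximum bias of the functional under $\epsilon$-contamination is at most $(1+o(1))\epsilon/g$ \cite{CT}. In these dimensions, the bias of the estimator in the first regime thus exceeds the maximum bias curve evaluated at the actual fraction of outliers.

\section{Discussion and conclusions}
We have shown that the $\AESF$ and the $\IF$ can disagree at every point but the center, for a classical plug-in estimator at the normal model. The choice between them affects comparisons. By the $\IF$, Tukey's median is less sensitive than the spatial median by a factor of order $\sqrt d$. Its mean response to a moderate number of outliers, however, is exactly the influence function of the spatial median. The $\AESF$ is therefore informative in its own right, but it should not be taken as a formula for an unknown $\IF$.

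The factor $\lambda_d$ is the projection constant of $d$-dimensional Euclidean space \cite{grunbaum,rutovitz}. An informal explanation, which the proofs do not use, is as follows. An outlier in direction $e$ adds $\frac12\,\mathrm{sgn}(u\cdot e)$ to the centered count of the halfspace with normal $u$, and a shift of the center adds a linear function of $u$. The $\IF$ matches the two in the uniform norm, where the best coefficients form a segment with midpoint $e/2$. The $\AESF$ matches them by least squares, where the coefficient is $\lambda_de/2$.

Our results are for fixed $d$, and we do not claim that the error rates are optimal. The proofs rely on rotational symmetry, and the existence of the $\AESF$ at nonelliptical distributions is left open.

\section*{Appendix: Proofs}
\subsection*{A.1 Proof of Theorem \ref{lower}}
Let $\varphi=-\nabla f/f$, and let $p_\theta$ be the joint density of $n+1$ observations shifted by $\theta$. The map $\theta\mapsto\sqrt{p_\theta}$ is differentiable in $L^2$. By equivariance and the continuity of translations, $\theta\mapsto\hat\theta_{n+1}\sqrt{p_\theta}$ is continuous in $L^2$. Writing $p_\theta-p_0=(\sqrt{p_\theta}-\sqrt{p_0})(\sqrt{p_\theta}+\sqrt{p_0})$, we may therefore differentiate $\int\hat\theta_{n+1}p_\theta=\theta+\text{const}$ at $0$. Taking the trace, and using symmetry and $\E\varphi(X)=0$, gives
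\[
\E\left[\ESF(X,\hat\theta,F,n)\cdot\varphi(X)\right]=d .
\]
By Bessel's inequality, the total variance of $\ESF(X,\hat\theta,F,n)$ is at most $(n+1)\E|\hat\theta_{n+1}|^2=O(1)$. These functions converge pointwise, so their means are bounded too, and they converge weakly in $L^2(F)$. Hence $d\leq\sup_x|\AESF|\cdot\E|\varphi(X)|$. Radial integration by parts gives $\E|\varphi(X)|=\int|\nabla f|=(d-1)\E R^{-1}$. \qed

\subsection*{A.2 Notation and preliminary bounds}
Below, $n$ is large, $L=\log n$, and \emph{with high probability} means with probability $1-O(n^{-10})$. We use the relative deviation inequalities of Vapnik and Chervonenkis (\cite{BBL}, Theorem 5.1) in the following form. For $n$ i.i.d.\ points with law $P$ and a class of sets of bounded VC dimension, with high probability every set $A$ in the class satisfies
\begin{equation}\label{VC}
\left|\#\{\text{points in }A\}-nP(A)\right|\leq L\sqrt{nP(A)}+L^2 .
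\end{equation}
Let $H_n$ be the supremum of the left side over halfspaces, for the sample $X_i=R_iU_i$. We also use the standard bound $\E H_n^2\leq Cn$ (\cite{VW}, Theorem 2.14.1).

For a list $\bx$ of at most $m$ added points, let $N_\bx(u,t)$ count the points $y$ of the enlarged sample with $u\cdot y\geq t$. Put
\[
D_\bx(\theta)=\min_{u\in\Sp}N_\bx(u,u\cdot\theta),\qquad D^*_\bx=\max_\theta D_\bx(\theta),
\]
and let $T(\bx)$ be Tukey's median of the enlarged sample. From $D_\bx(T(\bx))\geq D_\bx(0)$ we get
\begin{equation}\label{crude}
n\left[G(|T(\bx)|)-\tfrac12\right]\leq2H_n+m .
\end{equation}
The centerpoint theorem gives $D^*_\bx\geq n/(d+1)$. If $m\leq n/(2d+2)$, it follows that $|T(\bx)|\leq R^*$, the $\lceil n/(2d+2)\rceil$-th largest of the $R_i$. Since $P(R^*>t)\leq2^n(t^{-\beta}\E R^\beta)^{n/(2d+2)}$, the second moment of $R^*$ is bounded for large $n$. We use \eqref{G} and \eqref{crude} when $H_n\leq2L\sqrt n$, and $R^*$ otherwise. For $m=o(n)$, this yields, uniformly in $\bx$,
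\begin{equation}\label{mom}
n^2\,\E|T(\bx)|^2\leq C(n+m^2),\qquad n\,\E|T(\bx)|\leq(1+o(1))\,m/g+C\sqrt n .
\end{equation}
(For the first bound, note that the fourth moment of $R^*$ is bounded for the same reason.) Thus Tukey's median belongs to the class in Theorem \ref{lower}, and the second part of Corollary \ref{sharp} holds. Also, an event of probability $O(n^{-10})$ contributes $O(n^{-5})$ to $\E|T(\bx)|$.

Now fix $0<\eta<1/(20d)$ and put $\kappa=n^{-\eta}$. Constants $c,C$ may depend on $F$ and $\eta$. We write $A\prec B$ if $A\leq C\kappa^{-C'}B$, where $C'$ depends only on $d$. As $\eta$ is arbitrary, it suffices to prove Theorems \ref{one} and \ref{many} with $\prec$ in place of $\leq Cn^\alpha$. In the four lemmas below, $1\leq m\leq\kappa^{5d}\sqrt n$, and all bounds are uniform in $m$. Set
\[
h=L^2n^{1/4}+m,\qquad\delta=\frac{h^2}{\kappa^3n},\qquad\delta_0=\kappa^{7d},\qquad K=\kappa^{-7d^2},\qquad\rho=\frac{5L}{g\sqrt n}.
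\]
Then $h\leq2\kappa^{5d}\sqrt n$ and $\kappa^{-3}n^{-1/2}\leq\delta\leq\kappa^{8d}$. Define
\[
Z(u)=\#\{i\leq n:u\cdot U_i>0\}-n/2,
\]
and, for $a=1,2$, the set of approximate local minima
\[
V_a(Z)=\left\{u\in\Sp:\ Z(u)\leq Z(v)+a\kappa\sqrt{n\max(|u-v|,\delta)}\ \text{ for all }v\in\Sp\text{ with }|u-v|\leq\delta_0\right\}.
\]
These sets depend only on the directions $U_i$, and they rotate with the sample. The events defined from them below are semialgebraic, hence measurable.

\subsection*{A.3 The approximate local minima}
\begin{Lem}\label{few}
With high probability,
\begin{itemize}
\item[(a)] $V_2(Z)$ is covered by at most $K$ caps of radius $d\delta$;
\item[(b)] no $z$ with $|z|\leq10L\sqrt n$ satisfies $\sup_{u\in\Sp}|Z(u)-u\cdot z|\leq\kappa^3\sqrt n$.
\end{itemize}
\end{Lem}

\begin{proof}
Since $Z$ is constant on rays, we work on the faces of $[-1,1]^d$, whose radial projection to $\Sp$ is $1$-Lipschitz. Let $1/\omega=\lceil\kappa^{-1/d}\rceil$, and subdivide the faces successively into closed cubes of sides $2\omega,2\omega^2,\dots$. There are $O(n^d)$ cubes of side $s\geq\delta$. Cut such a cube $Q$ along one of its $d-1$ coordinates into $1/\omega$ slices of thickness $\omega s$. Call a slice \emph{low} if the minimum of $Z$ on it is at most $\min_QZ+2d\kappa\sqrt{ns}$. We claim that there is a constant $M$ such that, with high probability, every such cube has fewer than $2M$ low slices along each coordinate.

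Among $2M$ slices there are $M$ that are pairwise nonadjacent. Fix such slices $P_1,\dots,P_M$, in increasing order. We may assume that the face is $\{u_d=1\}$ and the coordinate is $u_1$. For $i<M$, let
\[
E_i=\{y\in\Sp:\ y\cdot u<0\text{ on }P_1\cup\dots\cup P_i,\quad y\cdot u>0\text{ on }P_{i+1}\cup\dots\cup P_M\}.
\]
Let $p$ be the center of a slice between $P_i$ and $P_{i+1}$. Then $E_i$ contains $y/|y|$ whenever, on the face,
\[
y\cdot u=u_1-p_1+\sum_{1<k<d}t_k(u_k-p_k)+t_d,\qquad|t_k|\leq\frac{\omega}{4d}\ \ (1<k<d),\qquad|t_d|\leq\frac{\omega s}4 .
\]
These vectors $y$ fill a bounded subset of $\{y_1=1\}$ with volume $c\,\omega^{d-1}s$, so $\sigma(E_i)\geq c\,\omega^{d-1}s$. Let $n_i$ be the number of sample directions in $E_i\cup(-E_i)$. By Chernoff's bound, all $n_i\geq cn\omega^{d-1}s$, except with probability $O(e^{-c\sqrt n})$.

The $2(M-1)$ sets $\pm E_i$ are disjoint. Condition on everything except the signs of the directions that fall in them. The numbers $B_i$ of directions in $E_i$ are then independent $\mathrm{Bin}(n_i,1/2)$ variables. A direction in $\pm E_k$ contributes a constant to $Z$ on each selected slice, and the constants on $P_i$ and $P_{i+1}$ agree unless $k=i$. Therefore
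\[
\min_{P_{i+1}}Z-\min_{P_i}Z=2B_i+\text{a quantity fixed by the conditioning}.
\]
The atoms of $B_i$ are at most $C/\sqrt{n_i}$, and $\kappa\sqrt{ns}\geq1$. So all $M$ slices are low with conditional probability at most $(C\kappa\omega^{-(d-1)/2})^{M-1}$. Summing over at most $\omega^{-M}$ choices of slices gives
\[
\omega^{-1}\left(C\kappa\omega^{-(d+1)/2}\right)^{M-1}\leq\omega^{-1}(C\kappa^{1/4})^{M-1}.
\]
For $M$ large this is $O(n^{-d-10})$, which proves the claim.

(a) The first generation with $ds\leq\delta_0$ has at most $C(\kappa\delta_0)^{1-d}$ cubes. If $\delta\leq s\leq\delta_0/d$ and a point of $Q$ projects into $V_2(Z)$, then every slice containing that point is low. So at most $(2M)^{d-1}$ children of $Q$ contain such points. After a bounded number of generations the side is below $\delta$, and at most $C(\kappa\delta_0)^{1-d}\leq K$ cubes remain.

(b) Take a cube with side $s\in[\kappa^4,\kappa^3]$. If such a $z$ existed, the oscillation of $Z$ on this cube would be at most $2\kappa^3\sqrt n+10dLs\sqrt n\leq3\kappa\sqrt{ns}$. All its slices would be low, contrary to the claim.
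\end{proof}

Next we show that $d$ approximate local minima are rarely close to having the origin in their convex hull. Define
\[
\tau=\inf\left\{\Big|\sum_{i=1}^d\pi_iu_i\Big|:\ u_i\in V_1(Z),\ \ |u_i+u_j|>\kappa^7\text{ for all }i,j,\ \ \pi_i\geq0,\ \ \sum_i\pi_i=1\right\}.
\]
Repetitions among the $u_i$ are allowed, so $\tau\leq1$.

\begin{Lem}\label{position}
For all $t>0$, $P(\tau<t)\prec t+\delta$. Consequently $\E[1/\max(\tau,\delta)]\prec1$.
\end{Lem}

\begin{proof}
\emph{Step 1: isolating a cluster.} Suppose $u_i,\pi_i$ witness $\tau<t$, with $\pi_1\geq1/d$. One of the $d$ intervals $(\kappa^{7+3j},\kappa^{4+3j}]$, $1\leq j\leq d$, contains none of the distances $|u_i-u_1|$. Call its left endpoint $b$, and note that $b\geq\delta_0$. Choose $w$ within $\delta_0$ of $u_1$ from a fixed net of size $C\delta_0^{1-d}$. After relabeling, for some $1\leq k\leq d$,
\begin{equation}\label{cluster}
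|u_i-w|\leq2b\ \ (i\leq k),\qquad|u_i\pm w|\geq\frac{b}{2\kappa^3}\ \ (i>k),\qquad\Big|\sum_{i\leq k}\pi_iu_i\Big|\geq\frac1{2d}.
\end{equation}
The number of triples $(w,b,k)$ is $\prec1$, so we may fix one.

\emph{Step 2: decoupling.} Let $B=\{y\in\Sp:|y\cdot w|\leq3b\}$, and let $(U_i')$ be an independent copy of $(U_i)$. Put $U_i''=U_i$ if $U_i$ or $U'_i$ lies in $B$, and $U_i''=U_i'$ otherwise. The condition is symmetric in $U_i$ and $U_i'$, so $(U_i'')$ is again a uniform sample. Let $Z'$ and $Z''$ be the corresponding processes. We bound the probability that $Z''$ has a witness satisfying \eqref{cluster}.

On the cap of radius $3b$ around $w$, a direction outside $B$ contributes a constant. The samples $(U_i)$ and $(U''_i)$ have the same points in $B$, so $Z''-Z$ is constant on this cap. Hence $u_i\in V_1(Z)$ for $i\leq k$.

Now let $|u\pm w|\geq b/(2\kappa^3)$ and $|u-v|\leq\delta_0$. Let $W$ be the set of $y\in\Sp$ at which $\chi(y)=\mathbf 1(u\cdot y>0)-\mathbf 1(v\cdot y>0)$ is nonzero. As $p$ runs along the arc from $u$ to $v$ at unit speed, the great spheres $\Sp\cap p^\perp$ sweep out $W$ at speed at most one. The projection of $w$ on $p^\perp$ has length at least $cb/\kappa^3$, so $B$ occupies a fraction at most $C\kappa^3$ of each great sphere (and none of it if $d=2$). Thus
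\[
\sigma(W\cap B)+\sigma(W)\sigma(B)\leq C\kappa^3|u-v| .
\]
We have
\[
[Z''(u)-Z''(v)]-[Z'(u)-Z'(v)]=\sum_{i=1}^n\mathbf 1(U_i\in B\text{ or }U_i'\in B)\,[\chi(U_i)-\chi(U_i')].
\]
The right side has mean zero. It is a signed sum of four counts of the pairs $(U_i,U_i')$, in sets of probability at most $C\kappa^3|u-v|$ from a class of bounded VC dimension. By \eqref{VC}, with high probability its absolute value is at most
\[
CL\sqrt{n\kappa^3|u-v|}+4L^2\leq\kappa\sqrt{n\max(|u-v|,\delta)}
\]
for all such $u,v$. In that case $u_i\in V_2(Z')$ for $i>k$.

\emph{Step 3: a random rotation.} It remains to bound the probability that some $u_1,\dots,u_k\in V_2(Z)$ and $u_{k+1},\dots,u_d\in V_2(Z')$ have convex weights with $|\sum_i\pi_iu_i|<t$ and $|\sum_{i\leq k}\pi_iu_i|\geq1/(2d)$. As $Z$ and $Z'$ are independent, this probability is unchanged if we apply an independent Haar rotation $O$ to $V_2(Z)$. Condition on both samples, assuming that they satisfy Lemma \ref{few}(a), and replace each $u_i$ by the center of its cap. There are at most $K^d$ choices of centers. For each choice, take subspaces $\Lambda$ and $\Lambda'$ of dimensions $k$ and $d-k$ containing the two groups of centers before rotation. The event requires a unit vector of $O\Lambda$ to lie within $\zeta=3d(t+d\delta)$ of $\Lambda'$.

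We may assume $\zeta<1/4$. The unit sphere of $\Lambda$ has a $\zeta$-net of size $C\zeta^{1-k}$, and $O$ sends any given point to within $2\zeta$ of $\Lambda'$ with probability at most $C\zeta^k$. The probability is therefore at most $CK^d\zeta+O(n^{-10})\prec t+\delta$. Finally,
\[
\E[1/\max(\tau,\delta)]\leq1+\int_\delta^1P(\tau<t)\,t^{-2}dt\prec1. \qedhere
\]
\end{proof}

\subsection*{A.4 Moving the added points}
Let $\mathcal G$ be the event that (a) and (b) of Lemma \ref{few} hold, that the $X_i$ satisfy \eqref{VC} for all intersections of two open or closed halfspaces, and that any $d$ of the $U_i$ are linearly independent. It has high probability and is invariant under rotations of the sample.

\begin{Lem}\label{regions}
On $\mathcal G$, the following hold for every list $\bx$ of at most $m$ points.
\begin{itemize}
\item[(a)] If $|\theta|\leq\rho$ and $N_\bx(u,u\cdot\theta)=D_\bx(\theta)$, then $u\in V_1(Z)$.
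\item[(b)] For integers $1\leq j\leq\sqrt n$, the region $\{D_\bx\geq D_\bx^*-j\}$ lies in the ball $\{|\theta|\leq\rho\}$ and has diameter at most $CL^2j/(n\tau)$.
\end{itemize}
\end{Lem}

\begin{proof}
Apply \eqref{G} and \eqref{VC} to the slab between the hyperplanes $u\cdot y=0$ and $u\cdot y=t$. For $|t|\leq\rho$, both error terms are $O(L^{3/2}n^{1/4})$, so
\begin{equation}\label{lin}
|N_\bx(u,t)-n/2-Z(u)+ngt|\leq h\qquad(u\in\Sp,\ |t|\leq\rho).
\end{equation}
For $|z|\leq10L\sqrt n$, put
\[
\mu(z)=\inf_{v\in\Sp}[Z(v)-v\cdot z],\qquad A(z)=\{u\in\Sp:Z(u)-u\cdot z\leq\mu(z)+2h\}.
\]
We first show that
\begin{equation}\label{active}
A(z)\subset V_1(Z),\qquad|u+u'|>\kappa^7\ \text{ for all }u,u'\in A(z).
\end{equation}
For $u\in A(z)$ and $|u-v|\leq\delta_0$, we have
\[
Z(u)-Z(v)\leq10L\sqrt n\,|u-v|+2h\leq\kappa\sqrt{n\max(|u-v|,\delta)},
\]
which is the first assertion. For the second, note that $-d\leq Z(v)+Z(-v)\leq0$, so $|Z(v)-v\cdot z|\leq-\mu(z)$ for all $v$. Suppose $|u+u'|\leq\kappa^7$. Then \eqref{VC} gives $|Z(u')-Z(-u)|\leq CL\sqrt{n\kappa^7}$, and hence
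\[
2\mu(z)+4h\geq Z(u)+Z(u')-(u+u')\cdot z\geq-CL\sqrt{n\kappa^7}.
\]
This implies $-\mu(z)\leq\kappa^3\sqrt n$, contradicting Lemma \ref{few}(b).

(a) By \eqref{lin}, $u\in A(ng\theta)$, and \eqref{active} applies.

(b) Let $q_k(u)$ be the $k$-th largest projection of the enlarged sample on $u$. It is continuous in $u$, and
\[
\{D_\bx\geq k\}=\{\theta:u\cdot\theta\leq q_k(u)\text{ for all }u\in\Sp\}.
\]
We have $|N_\bx(u,t)-n[1-G(t)]|\leq2L\sqrt n$ for all $u,t$, so $|D^*_\bx-n/2|\leq2L\sqrt n$. Since $n[G(\rho)-1/2]\sim5L\sqrt n$, it follows that $|q_k(u)|<\rho$ whenever $D_\bx^*-\sqrt n\leq k\leq D^*_\bx+1$. This proves the inclusion in the ball.

Take $k=D_\bx^*+1$, and let $\theta^*$ maximize $\theta\mapsto\min_u[q_k(u)-u\cdot\theta]$. Comparison with $\theta=0$ gives $|\theta^*|\leq2\rho$. The maximum is negative, because $\{D_\bx\geq k\}$ is empty. Let $A^*$ be the compact set of directions attaining the minimum at $\theta^*$. Then $0\in\operatorname{conv}A^*$, since otherwise a small move of $\theta^*$ would increase the minimum. Using \eqref{lin} at $t=q_k(u)$ and just above it,
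\[
|k-n/2-Z(u)+ng\,q_k(u)|\leq h\qquad(u\in\Sp).
\]
Hence $A^*\subset A(ng\theta^*)$. By Carath\'eodory's theorem in a supporting hyperplane, every boundary point of $\operatorname{conv}A^*$ is a convex combination of $d$ points of $A^*$. By \eqref{active}, it has length at least $\tau$. So $\operatorname{conv}A^*$ contains the ball of radius $\tau$ about the origin.

The open slab between $q_k(u)$ and $q_{k-j-1}(u)$ contains at most $j$ sample points. By \eqref{VC} its probability is at most $(2j+3L^2)/n$, so by \eqref{G} its width is at most $CL^2j/n$. If $D_\bx(\theta)\geq k-j-1$ and $u\in A^*$, then
\[
u\cdot\theta\leq q_k(u)+CL^2j/n\leq u\cdot\theta^*+CL^2j/n .
\]
Taking convex combinations gives $\tau|\theta-\theta^*|\leq CL^2j/n$.
\end{proof}

\begin{Lem}\label{move}
Let $\bx=(r_je_j)_{j\leq m}$ and $\bx'=(r_j'e_j')_{j\leq m}$ be nonrandom, where $r_j,r_j'>0$, $e_j,e_j'\in\Sp$ and $|e_j-e_j'|\leq\epsilon$. Then
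\[
n\,\E|T(\bx)-T(\bx')|\prec m\epsilon+\frac{m^2}{\sqrt n}+\frac1{\sqrt n}\sum_{j=1}^m\left(\frac1{r_j}+\frac1{r_j'}\right).
\]
\end{Lem}

\begin{proof}
Let $J$ be the number of indices $j$ such that $|u\cdot e_j|\leq\epsilon+\rho/r_j+\rho/r_j'$ for some $u\in V_1(Z)$. For any other index, $r_je_j$ and $r_j'e_j'$ lie on the same side of every hyperplane that has its normal in $V_1(Z)$ and meets the ball $\{|\theta|\leq\rho\}$. On $\mathcal G$, Lemma \ref{regions}(a), applied to both lists, therefore gives $|D_\bx-D_{\bx'}|\leq J$ on this ball. If $J=0$, the two deepest sets coincide. In general, both lie in $\{D_\bx\geq D_\bx^*-2J\}$. By Lemma \ref{regions}(b),
\[
n|T(\bx)-T(\bx')|\leq\frac{CL^2J}{\max(\tau,\delta)}+2n\rho\,\mathbf 1(\tau<\delta)\min(J,1)\qquad\text{on }\mathcal G.
\]
Apply an independent Haar rotation to $X_1,\dots,X_n$. This preserves their law, leaves $\mathcal G$ and $\tau$ unchanged, and rotates $V_1(Z)$. By Lemma \ref{few}(a), on $\mathcal G$ the mean of $J$ over the rotation is at most
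\[
\bar J=CK\sum_{j=1}^m\left(\epsilon+\delta+\rho/r_j+\rho/r_j'\right).
\]
Lemma \ref{position} now gives
\[
n\,\E|T(\bx)-T(\bx')|\prec\bar J+\sqrt n\,\delta\min(\bar J,1)+n^{-4}.
\]
The result follows from $\sqrt n\,\delta\prec1+m^2/\sqrt n$ and $m\delta\prec m^2/\sqrt n$.
\end{proof}

\subsection*{A.5 Proof of Theorem \ref{one}}
By orthogonal equivariance, $\E T_n=0$, the $\ESF$ vanishes at $x=0$, and $\ESF(re,T,F,n)=c_n(r)e$ for $e\in\Sp$, where $c_n$ is a scalar function. Put $\bar c_n=\E c_n(R)$. Lemma \ref{move} with $m=1$ and $\epsilon=0$, averaged over $r_1'\sim R$, gives
\begin{equation}\label{flat}
|c_n(r)-\bar c_n|\prec n^{-1/2}(1+1/r).
\end{equation}
It remains to prove that
\begin{equation}\label{const}
|\bar c_n-\gamma|\prec n^{-1/4}.
\end{equation}

First let $F=N(0,\nu^2I)$, so that $g=1/(\nu\sqrt{2\pi})$. Let $\bar X$ be the mean of $n+1$ observations. By translation equivariance, $T_{n+1}-\bar X$ is a function of the residuals, so it is independent of $\bar X$. Therefore
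\[
\E[Rc_n(R)]=(n+1)\E[T_{n+1}\cdot X_{n+1}]=(n+1)\E[T_{n+1}\cdot\bar X]=(n+1)\E|\bar X|^2=d\nu^2 .
\]
By \eqref{flat}, $|\bar c_n-d\nu^2/\E R|\prec n^{-1/2}$. Since $\E R\cdot\E|U^{(1)}|=\nu\sqrt{2/\pi}$, \eqref{gamma} shows that $d\nu^2/\E R=\gamma$.

For general $F$, take a normal sample with the same $g$ and the same directions $U_1,\dots,U_{n+1}$. Let $\tilde T_{n+1}$ be its median and $\tilde c_n$ its value of $\bar c_n$. With $S=\sum_{i\leq n+1}U_i$, exchangeability gives
\[
\bar c_n-\tilde c_n=\E\big[S\cdot(T_{n+1}-\tilde T_{n+1})\big].
\]
We use the lemmas at sample size $n+1$, with $m=1$ and an empty list $\bx$. The two samples have the same $Z$. When $\mathcal G$ holds for both, \eqref{lin} shows that their depth counts differ by at most $2h$ on $\{|\theta|\leq\rho\}$. Both medians then lie in $\{D_\bx\geq D^*_\bx-\lceil4h\rceil\}$. By Lemmas \ref{position} and \ref{regions}(b),
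\[
\E|T_{n+1}-\tilde T_{n+1}|\leq\frac{CL^2h}{n}\,\E\frac1{\max(\tau,\delta)}+2\rho P(\tau<\delta)+O(n^{-5})\prec n^{-3/4}.
\]
Finally, $|S|\leq n+1$ always, and $|S|\leq L\sqrt n$ with high probability by Hoeffding's inequality. Hence $|\bar c_n-\tilde c_n|\prec n^{-1/4}$, which proves \eqref{const}. \qed

\subsection*{A.6 Proof of Theorem \ref{many}}
Put $\epsilon=(m/\sqrt n)^{1/d}$, so that $\epsilon\geq n^{-1/4}$. If $m>\kappa^{5d}\sqrt n$, then by \eqref{mom} the left side is $O(\sqrt n)\prec m\epsilon$. So we may assume $m\leq\kappa^{5d}\sqrt n$, in which case $\epsilon\leq\kappa^5$.

Write $x_j=r_je_j$. Independently of each other and of the sample, draw $Y_j$ from $F$ conditioned on $|U-e_j|\leq\epsilon$. The density of $Y_j$ with respect to $F$ has $L^2(F)$ norm $\Phi$, where $\Phi^2\leq C\epsilon^{1-d}$. Applying Lemma \ref{move} conditionally on $\mathbf Y=(Y_1,\dots,Y_m)$,
\begin{equation}\label{smooth}
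n\,|\E T(\bx)-\E T(\mathbf Y)|\prec m\epsilon+n^{-1/2}\sum_j1/r_j .
\end{equation}

Let $n'=n+m$. Under i.i.d.\ sampling from $F$, the statistic $T_{n'}$ has the Hoeffding decomposition
\[
T_{n'}=\sum_{\emptyset\neq A\subset\{1,\dots,n'\}}t_{|A|}(X_i:i\in A),
\]
where each kernel has mean zero in each argument (\cite{vdV}, Section 11.4). The terms are orthogonal, so $\binom{n'}k\E|t_k|^2\leq\E|T_{n'}|^2\leq C/n'$. Every term involving an original observation has mean zero, and hence
\[
\E T(\mathbf Y)=\sum_{\emptyset\neq A\subset\{1,\dots,m\}}\E\,t_{|A|}(Y_j:j\in A).
\]
We have $\binom mk^2/\binom{n'}k\leq(m^2/n')^k$ and $m\Phi/\sqrt{n'}\leq C\epsilon^{(d+1)/2}\leq1/2$. By the Cauchy--Schwarz inequality, the terms with $|A|\geq2$ contribute to $n'\,\E T(\mathbf Y)$ at most
\[
C\sqrt{n'}\sum_{k\geq2}\left(\frac{m\Phi}{\sqrt{n'}}\right)^k\leq\frac{Cm^2\Phi^2}{\sqrt n}\leq Cm\epsilon .
\]
For the other terms, $n't_1(x)=\ESF(x,T,F,n'-1)$. The length of $Y_j$ has the law of $R$ and is independent of its direction, so $n'\,\E t_1(Y_j)=\bar c_{n'-1}\E(Y_j/|Y_j|)$. By \eqref{const},
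\[
|n'\,\E t_1(Y_j)-\gamma e_j|\prec\epsilon .
\]
Summing over $j$ and using \eqref{smooth} proves the theorem, and with it the first part of Corollary \ref{sharp}. \qed

\end{document}
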